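# Hybrid steepest-descent method without reflexivity: strong convergence for a typical norm on every separable Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every separable real Banach space, reflexive or not, carries a residual set of equivalent norms with the following property. The hybrid steepest-descent method of Buong, Ha and Thuy converges strongly, under their conditions on the operator and the parameters, for every countable family of nonexpansive mappings of the whole space having a common fixed point. For the same norms, Browder's curve converges for every nonexpansive mapping of the whole space having a fixed point. The proof replaces weak compactness by a rigidity theorem for approximate fixed point sequences. Examples show that separability cannot be dropped, and that strict convexity and uniform Gâteaux differentiability alone do not suffice.

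## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. If the norm is smooth, $j(x)$ denotes the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. A mapping $T:E\to E$ is nonexpansive if it is 1-Lipschitz, and $\mathrm{Fix}(T)$ is its fixed point set.

Let $T_i:E\to E$, $i\ge1$, be nonexpansive, with $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. We consider the variational inequality of Aoyama, Iiduka and Takahashi [1]: find $p^*\in C$ such that
$$\langle F(p^*),j(p^*-p)\rangle\le0\qquad\forall\,p\in C.\tag{1.1}$$
We assume that $I-F:E\to E$ has Lipschitz constant less than one. This holds when $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$ (see [6]).

Yamada [23] introduced the hybrid steepest-descent method to solve such problems in Hilbert spaces without projecting onto $C$. Buong, Ha and Thuy [5] proposed the parallel version
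$$x_{k+1}=(I-\lambda_kF)\tilde S_k(x_k),\qquad \tilde S_k=\sum_{i=1}^k\frac{s_{i-1}-s_i}{s_0-s_k}\big((1-\alpha_i)I+\alpha_iT_i\big),\tag{1.2}$$
where
$$\alpha_i,\lambda_k\in(0,1),\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad s_i\text{ strictly decreases to }0.\tag{1.3}$$
Their convergence theorem requires $E$ to be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. It rests on the convergence, as $t\to0^+$, of Browder's curve
$$B_t(u)=tu+(1-t)T(B_t(u)),\qquad0<t<1.\tag{1.4}$$
That convergence was proved by Browder [3] in Hilbert spaces and by Reich [18] in uniformly smooth spaces. Takahashi and Ueda [21] treated reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property. A recent preprint [15] establishes the fixed point property in all reflexive spaces, but reflexivity itself remains a hypothesis.

Of the three assumptions on the space in [5], strict convexity and uniform Gâteaux differentiability can be obtained in every separable space by renorming. Reflexivity cannot. We therefore ask which separable spaces admit a norm for which the conclusion of [5] holds.

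The closest earlier result is linear. For a linear contraction, (1.4) is the Abel mean of the iterates, and its convergence is the mean ergodic theorem. Answering a question of Sucheston, Fonf, Lin and Wojtaszczyk [11] showed that a separable space of codimension one in its bidual can be renormed so that all linear contractions are mean ergodic. On the nonlinear side, the fixed point property has been obtained for certain nonreflexive spaces, including renormings of $\ell_1$ and $c_0$ [13, 8, 24]. Those results concern the existence of fixed points.

We show that **every** separable space admits such a norm, and that most norms will do. Call a property *typical* if it holds on a residual set of equivalent norms. A typical norm on a separable space $E$ is strictly convex and uniformly Gâteaux differentiable, and has the following properties.

* The method (1.2)–(1.3) converges strongly to the solution of (1.1) for all $T_i$ and $F$ as above (Theorem 3.8).
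* The curve (1.4) converges strongly for every nonexpansive $T:E\to E$ having a fixed point (Theorem 3.7).

Thus an arbitrarily small change of norm makes both statements true in $c_0$, $L^1[0,1]$ and $C[0,1]$. The mappings must be defined on all of $E$ and be nonexpansive for the new norm. We do not prove the existence of fixed points.

The source of the convergence is rigidity (Theorem 3.6). Let $E$ be infinite-dimensional with a typical norm, let $T\ne I$ be nonexpansive, and let $p\in\mathrm{Fix}(T)$. Then a bounded sequence with $x_n-Tx_n\to0$ either has a convergent subsequence or satisfies $j(x_n-p)\to0$ weak$^*$. Moreover, $\mathrm{Fix}(T)$ lies in a line. Feasible sets are therefore small for these norms, but smallness does not explain the convergence: Example 4.2 has a one-point feasible set and divergent iterates.

Section 2 collects known facts. Section 3 contains the main results, and Section 4 gives an application and two examples.

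## 2. Preliminaries

Let $\mathcal N$ be the set of equivalent norms on $E$, with the complete metric
$$d(M,N)=\sup_{x\ne0}\big|\log\big(M(x)/N(x)\big)\big|.$$
Residual subsets of $\mathcal N$ are dense by Baire's theorem. Category arguments for norms have been used for rotundity [10], for norms of projections [2], and for the fixed point property [9].

A norm is *uniformly Gâteaux differentiable* if, for each $x\in E$, the limit of $(\|z+tx\|-1)/t$ as $t\to0$ exists uniformly over unit vectors $z$. Each function $z\mapsto\langle x,j(z)\rangle$ is then uniformly continuous on bounded sets (see [7]).

**Lemma 2.1.** ([4]) *Let $E$ be strictly convex, and let $T_i:E\to E$ be nonexpansive mappings with a common fixed point. If $w_i>0$ and $\sum w_i=1$, then $\sum w_iT_i$ is nonexpansive and its fixed point set is $\bigcap\mathrm{Fix}(T_i)$.*

**Lemma 2.2.** ([22]) *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

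**Lemma 2.3.** ([20]) *Let $(x_k)$ and $(z_k)$ be bounded sequences in $E$ with $x_{k+1}=(1-\theta)x_k+\theta z_k$, where $0<\theta<1$. If $\limsup(\|z_{k+1}-z_k\|-\|x_{k+1}-x_k\|)\le0$, then $x_k-z_k\to0$.*

From now on $E$ is separable. We take it to be infinite-dimensional until the proof of Theorem 3.7.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $X\supset E$ be the corresponding ultrapower. Its elements are classes $[z_n]$ of bounded sequences, two sequences being identified when their difference tends to zero along $\mathcal U$. Equivalent norms, functionals and Lipschitz mappings on $E$ extend to $X$, and we keep the same symbols for the extensions. For $z\in X$ and $v\in E$, write $z\perp v$ if $\|z+tv\|\ge\|z\|$ for all real $t$.

Suppose that the norm is uniformly Gâteaux differentiable. For $z=[z_n]$, let $j(z)\in E^*$ be the weak$^*$ limit of $j(z_n)$ along $\mathcal U$. This functional may vanish even if $z\ne0$. The mapping $j$ is homogeneous, and $\langle x,j(\cdot)\rangle$ is continuous on $X$. For each $x\in E$,
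$$\|z+tx\|=1+t\langle x,j(z)\rangle+o(t),\quad\text{uniformly over unit vectors }z\in X.\tag{2.1}$$
So, for $z\ne0$, the functional $j(z)/\|z\|$ is the derivative at $0$ of the convex function $x\mapsto\|z+x\|$ on $E$. In particular, $z\perp v$ if and only if $\langle v,j(z)\rangle=0$. For nonzero $x,y\in X$ we also have
$$\|x+y\|=\|x\|+\|y\|\quad\Longrightarrow\quad\frac{j(x)}{\|x\|}=\frac{j(y)}{\|y\|}=\frac{j(x+y)}{\|x+y\|}.\tag{2.2}$$
Indeed, a unit functional in $X^*$ norming $x+y$ also norms $x$ and $y$, so its restriction to $E$ equals all three derivatives.

Choose functionals $e_i^*\in E^*$ separating the points of $E$, with $\sum\|e_i^*\|^2<\infty$. The operator $\pi x=(e_i^*(x))_i$ from $E$ to $\ell_2$ is compact and injective. It extends to $X$ by $\pi[z_n]=\lim_{\mathcal U}\pi z_n$. We denote the norm of $\ell_2$ by $|\cdot|$.

Let $V$ and $V_0$ be the real and rational spans of the $e_i^*$. For each $\ell\in V$ there is $L_\ell>0$ with $|\ell(z)|\le L_\ell|\pi z|$ on $X$. Finally, fix a countable dense set $D=-D\subset E\setminus\{0\}$ that meets the common kernel of any three of the $e_i^*$.

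## 3. Main results

We first select the norms. Property (P3) below provides almost flat pieces of the sphere in prescribed directions. Property (P4) comes from almost sharp edges, which we create by adding a term $|\ell|$ to the norm, as in Read's construction [17].

**Lemma 3.1.** *A typical norm on $E$ has the following properties.*

**(P1)** *It is uniformly Gâteaux differentiable.*

**(P2)** *If $x,y\in X$ and $\|x\|=\|y\|=\|(x+y)/2\|$, then $\pi x=\pi y$. In particular, $E$ is strictly convex.*

**(P3)** *For each $v\in D$ and $\varepsilon>0$ there are $r,\delta\in(0,\varepsilon)$ with the following property. If $y,z\in X$ satisfy*
$$\|z\|=1,\qquad z\perp v,\qquad\|y\|\le1+\delta,\qquad\|y+z\|\ge2-\delta,$$
*then there is $t\in\mathbb R$ such that*
$$|\pi(y-z-tv)|\le\varepsilon r\quad\text{and}\quad\|y+(s-t)v\|\le\|y\|+\varepsilon r\delta\ \text{ for all }|s|\le r.$$

**(P4)** *If $v\in D$, $\ell\in V_0$ and $\ell(v)\ne0$, there is no Lipschitz path $z:[-1,1]\to X\setminus\{0\}$ with $z(s)\perp v$ and $\ell(z(s))=s$ for all $s$.*

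*Proof.* For $M\in\mathcal N$ and $\sigma>0$, let $W(M,\sigma)$ be the set of norms satisfying
$$\|\cdot\|\le M\le(1+\sigma)\|\cdot\|.$$
The norm $M$ lies in the closure of the interior of this set. We split each property into countably many conditions. For each condition and each $N_0\in\mathcal N$, it suffices to find $M$ arbitrarily close to $N_0$ such that the condition holds throughout some $W(M,\sigma)$.

*Property (P1).* Fix $v\in D$ and a rational $\varepsilon>0$. Define
$$N(x)^2=\min_{t\in\mathbb R}\{N_0(x-tv)^2+\Lambda t^2\}.$$
This norm tends to $N_0$ as $\Lambda\to\infty$. It satisfies $N(x+tv)^2+N(x-tv)^2\le2N(x)^2+2\Lambda t^2$, and hence
$$N(x+tv)+N(x-tv)\le2N(x)+\Lambda t^2/N(x)\qquad(x\ne0).\tag{3.1}$$
For a sufficiently small $t>0$, every norm in $W(N,t^2)$ therefore satisfies
$$\sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t}\le\varepsilon.$$
The left side is nondecreasing in $t$ and 2-Lipschitz in $v$. So the existence of such a $t$, for all $v\in D$ and all rational $\varepsilon>0$, implies (P1).

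*Property (P2).* For $0<\kappa\le1$, put $N(x)^2=N_0(x)^2+\kappa|\pi x|^2$. This norm tends to $N_0$ as $\kappa\to0$, and
$$\kappa|\pi(x-y)|^2\le2N(x)^2+2N(y)^2-N(x+y)^2\qquad(x,y\in X).\tag{3.2}$$
For a norm in $W(N,\sigma)$, the equalities $\|x\|=\|y\|=\|(x+y)/2\|=1$ bound the right side by $4(1+\sigma)^2-4$. For small $\sigma$ they thus imply $|\pi(x-y)|\le\varepsilon$. Taking all rational $\varepsilon>0$ gives (P2).

*Property (P3).* Fix $v\in D$ and a rational $\varepsilon>0$, and let $N$ satisfy (3.2). For small $r>0$ put $\delta=\kappa r^3$, $\sigma=r^3\delta$ and
$$M(x)=\min_{t\in\mathbb R}\max\Big\{N(x-tv)+r\delta|t|,\ \frac{|t|}{2r}\Big\}.$$
This is a norm with $M\le N\le(1+2rN(v))M$, and the same formula holds on $X$.

Take a norm in $W(M,\sigma)$ and vectors $y,z$ as in (P3). Write $y=p+tv$ and $z=q+t_0v$, where $t$ and $t_0$ attain the minima defining $M(y)$ and $M(z)$. Then
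$$N(q)+r\delta|t_0|\le1+\sigma,\qquad N(p)\le(1+\sigma)\|y\|\le1+2\delta,\qquad|t|\le2r(1+2\delta).$$
Since $z\perp v$, we have $N(q)\ge\|q\|\ge1$. Hence $|t_0|\le r^2$, and $|t+t_0|\le3r$ for small $r$. It follows that
$$2-\delta\le M(y+z)\le\max\{N(p+q)+3r^2\delta,\ 3/2\},$$
so $N(p+q)\ge2-2\delta$. By (3.2),
$$\kappa|\pi(p-q)|^2\le4(1+2\delta)^2-4(1-\delta)^2\le36\delta.$$
Therefore $|\pi(y-z-tv)|\le6r^{3/2}+r^2|\pi v|$. Also $1/2\le\|y\|\le2$, so for $|s|\le r$,
$$\|y+(s-t)v\|\le M(p+sv)\le\max\{N(p)+r^2\delta,\ 1/2\}\le\|y\|+3r^2\delta.$$
For small $r$ these are the required estimates.

*Property (P4).* Fix $v$, $\ell$ and an integer $L\ge1$. We exclude $L$-Lipschitz paths with $1/L\le\|z(s)\|\le L$. Rescale $v$ so that $\ell(v)=1$. Let $N$ satisfy (3.1), and put $M=N+\beta|\ell|$ with a small $\beta\in(0,1)$. For $s\in(0,1)$ let $\sigma=\beta s/(2L)$.

Suppose that a norm in $W(M,\sigma)$ admits such a path, and put $x=z(s)$ and $y=z(-s)$. Since $\ell(x-sv)=0$ and $x\perp v$,
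$$N(x-sv)=M(x-sv)\ge\|x\|\ge M(x)-\sigma L=N(x)+\beta s/2.$$
Similarly, $N(y+sv)\ge N(y)+\beta s/2$. By convexity, for $t=\sqrt s$,
$$N(x-tv)\ge N(x)+\beta t/2,\qquad N(y+tv)\ge N(y)+\beta t/2.$$
We have $N(x-y)\le4Ls$ and $N(x)\ge1/L-\beta s$. For small $s$, inequality (3.1) now gives
$$\beta\sqrt s-8Ls\le\frac{\Lambda s}{1/L-\beta s}.$$
This is false once $s$ is small enough in terms of $\beta$, $\Lambda$ and $L$. $\square$

In the next four lemmas the norm satisfies (P1)–(P4), and $T:E\to E$ is nonexpansive with $T0=0$. Put
$$K=\{z\in X:Tz=z\},\qquad K_R=\{z\in K:\|z\|\le R\}.$$
A *segment* from $a$ to $b$ is a path $g:[0,1]\to K$ with these endpoints and with $\|g(s)-g(s')\|=|s-s'|\,\|a-b\|$. A *triangle* consists of three points of $K$ and a segment joining each pair. The existence of segments in $K$ goes back to Maurey [14].

**Lemma 3.2.**

(i) *For each finite subset of $K$ there is a nonexpansive mapping $Q:X\to K$ fixing its points.*

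(ii) *Any two points of $K_R$ are joined by a segment in $K_R$. Every segment $g$ from $a$ to $b$ satisfies*
$$\pi g(s)=(1-s)\pi a+s\pi b,\qquad j(g(s)-a)=s\,j(b-a).$$

(iii) *The set $\{(\|z\|,\pi z,j(z)):z\in K_R\}$ is compact in $\mathbb R\times\ell_2\times(E^*,w^*)$.*

(iv) *For every triangle and every $v\in E$, there are a vertex $a$ and a point $b$ of the opposite side with $a-b\perp v$.*

*Proof.* (i) By (1.4), the mapping $B_t$ is nonexpansive and fixes $0$, and
$$\|B_tx-TB_tx\|\le2t\|x\|,\qquad\|B_tx-x\|\le\|x-Tx\|/t.$$
Choose $t_n\in(0,1)$ such that, along $\mathcal U$, we have $t_n\to0$ and $\|a_n-Ta_n\|/t_n\to0$ for each of the given points $[a_n]$. Put $Q[x_n]=[B_{t_n}x_n]$.

(ii) Take $g(s)=Q((1-s)a+sb)$, where $Q$ fixes $0$, $a$ and $b$. For any segment, the norms of $g(s)-a$ and $b-g(s)$ add up to $\|b-a\|$. The two formulas follow by applying (P2) to the normalizations of these vectors, and from (2.2).

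(iii) The set lies in a compact metrizable space, so it suffices to show that it is closed. Suppose that the triples of $z^m\in K_R$ converge. From a sequence representing $z^m$, select $x_m\in E$ with $\|x_m-Tx_m\|<1/m$ and with its triple within $1/m$ of that of $z^m$. Then $[x_m]\in K_R$ has the limit triple.

(iv) Move a pair $(a,b)$ along the sides, one entry at a time, through
$$(a_1,a_2)\to(a_1,a_3)\to(a_2,a_3)\to(a_2,a_1).$$
The continuous quantity $\langle v,j(a-b)\rangle$ ends at the negative of its initial value, so it vanishes somewhere. $\square$

The next lemma is the main tool. It produces a point of $K$ displaced in a prescribed direction.

**Lemma 3.3.** *Let $y_0,c\in K$, $v\in D$ and $\ell\in V$ satisfy $\langle v,j(c-y_0)\rangle>0$ and $\ell(v)>0$. Then there is $\tau>0$ with the following property. Let $a\ne b$ be points of $K$ within distance $\tau$ of $y_0$, with $a-b\perp v$, and let $m=(a+b)/2$. Then some $y\in K$ satisfies*
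$$\|y-c\|\le\|m-c\|,\qquad\ell(y)\ge\ell(m)+\tau\|a-b\|.$$

*Proof.* We have $\|c-y_0-\bar sv\|<\|c-y_0\|$ for some $\bar s>0$. By continuity and convexity, there is $\theta\in(0,1)$ such that
$$\|c-y-sv\|\le\|c-y\|-\theta s\qquad(\|y-y_0\|\le\theta,\ 0\le s\le\theta).\tag{3.3}$$
Choose $\varepsilon>0$ with $8\varepsilon<\min\{\theta,|\pi v|,\ell(v)/L_\ell\}$. Take $r,\delta$ from (P3), and put $\tau=\min\{\theta/3,\ r\ell(v)/16\}$.

Given $a$ and $b$, consider
$$\Phi(y)=\max\{\|y-a\|,\|y-b\|\}+\frac\delta2\|y-c\|.$$
This function attains its minimum on $X$: take the class of a sequence of $1/n$-minimizers of the corresponding functions on $E$. Applying Lemma 3.2(i) with the points $a,b,c$, we obtain a minimizer $y$ that belongs to $K$.

Put $\rho=\|a-b\|/2$ and $z=(a-b)/(2\rho)$, and write $y=m+\rho h$. The first term of $\Phi(y)$ is $\rho\mu(h)$, where
$$\mu(h)=\max\{\|z+h\|,\|z-h\|\}\ge\max\{1,\|h\|\}.$$
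The inequality $\Phi(y)\le\Phi(m)$ gives both $\|y-c\|\le\|m-c\|$ and $\mu(h)\le1+\delta\|h\|/2$. Hence $\mu(h)\le1+\delta$ and $\|y-y_0\|\le3\tau\le\theta$.

Since $\|2z\pm h\|\ge3-\|z\mp h\|\ge2-\delta$, property (P3) applies to both $z+h$ and $z-h$. It gives numbers $t_\pm$ with
$$|\pi(\pm h-t_\pm v)|\le\varepsilon r.$$
In particular, $|t_++t_-|\le r/4$.

Suppose that $t_+\le r/4$. Use the second estimate of (P3) with $s=r/2$ for $z+h$, and with $s=t_++t_--r/2$ for $z-h$. This gives
$$\mu\big(h+(r/2-t_+)v\big)\le\mu(h)+\varepsilon r\delta.$$
As $r/2-t_+\ge r/4$, convexity gives the same bound for $\mu(h+rv/4)$. By (3.3),
$$\Phi(y+\rho rv/4)-\Phi(y)\le\rho r\delta(\varepsilon-\theta/8)<0,$$
a contradiction. Thus $t_+>r/4$, and
$$\ell(y)-\ell(m)=\rho\,\ell(h)\ge\rho r\big(\ell(v)/4-L_\ell\varepsilon\big)\ge\tau\|a-b\|.\qquad\square$$

**Lemma 3.4.** *Suppose that for every $\rho>0$ there is $w\in K$ with $\|w\|=\rho$ and $j(w)=0$. Then $Tx\in\mathbb Rx$ for all $x\in E$.*

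*Proof.* Let $v\in D$ and $0<\varepsilon<\min\{1,|\pi v|/2\}$. Take $r,\delta$ from (P3), choose $w$ with $\|w\|=2/r$, and put $z=rw/2$.

Apply (P3) with $y=z$. The resulting $t$ satisfies $|t|\le r/2$, and the choice $s=t-r/2$ gives $\|z-rv/2\|\le1+\delta$.

Now let $y=z-rT(v)/2$. Since $Tw=w$,
$$\|y\|=\tfrac r2\|Tw-Tv\|\le\tfrac r2\|w-v\|\le1+\delta.$$
Since $j(z)=0$, we also have $\|y+z\|\ge2$. By (P3), the distance from $\pi Tv$ to $\mathbb R\pi v$ is at most $2\varepsilon$. Letting $\varepsilon\to0$ and using the injectivity of $\pi$ on $E$, we get $Tv\in\mathbb Rv$. The conclusion follows from the density of $D$ and the bound $\|Tv\|\le\|v\|$. $\square$

Call a triangle *proper* if no vertex lies on the opposite side and, for each vertex $a$, there is $c\in K$ with $j(c-a)\ne0$.

**Lemma 3.5.** *If $K$ contains a proper triangle, then $Tx\in\mathbb Rx$ for all $x\in E$.*

*Proof.* We verify the hypothesis of Lemma 3.4.

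Suppose first that the range of $I-T$ spans a finite-dimensional space. Let $(E_n)$ be increasing finite-dimensional subspaces with dense union. By Riesz's lemma there are $w_n$ with $\|w_n\|=\rho$ and $\mathrm{dist}(w_n,E_n)\to\rho$. Then $w=[w_n]$ satisfies $\|w+x\|\ge\|w\|$ for all $x\in E$, so $j(w)=0$. By our supposition, $Tw=w+x$ for some $x\in E$. As $\|Tw\|\le\|w\|$, we get $\|w\|=\|w+x\|=\|w+x/2\|$. Thus $x=0$ by (P2), and $w\in K$.

In the remaining case, choose $x_1,x_2,x_3\in E$ such that the vectors $x_i-Tx_i$ are linearly independent. Three of the functionals $e_i^*$ define a mapping $\Pi:X\to\mathbb R^3$ for which the vectors $d_i=\Pi(x_i-Tx_i)$ form a basis. For a unit vector $\nu\in\mathbb R^3$, put $\ell_\nu=\nu\cdot\Pi\in V\setminus\{0\}$. By Lemma 3.2, the sets $\Omega_R=\Pi K_R$ are compact and convex, and they contain $0$.

*Step 1. The set $\Omega_R$ has nonempty interior for large $R$.*

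Otherwise some $\ell=\ell_\nu$ vanishes on $K$. For each vertex $a_i$ of the proper triangle, fix $c_i\in K$ with $j(c_i-a_i)\ne0$. Choose $v\in D$ at which $\ell$ and these three functionals are all nonzero. Lemma 3.2(iv) gives a vertex $a=a_i$ and a point $b\in K$, $b\ne a$, with $a-b\perp v$. By Lemma 3.2(ii), we may move $b$ as close to $a$ as we wish while keeping these properties. After changing the signs of $v$ and $\ell$ if necessary, Lemma 3.3 applies with $y_0=a$ and $c=c_i$. It yields $y\in K$ with $\ell(y)>0$, a contradiction.

*Step 2. Let $R$ be large. Let $\xi$ be a boundary point of $\Omega_R$ with a unique outer unit normal $\nu$, and let $y_0\in K_R$ satisfy $\Pi y_0=\xi$. Then $j(y_0)$ is a nonnegative multiple of $\ell=\ell_\nu$, and $\|y_0\|=R$.*

We first show that for all $v\in D$ and $\tau>0$ there are distinct $a,b\in K_R$, within distance $\tau$ of $y_0$, such that
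$$a-b\perp v,\qquad\ell\Big(\frac{a+b}2\Big)+\tau\|a-b\|>\ell(y_0).\tag{3.4}$$
Let $h_1,h_2,\nu$ be an orthonormal basis of $\mathbb R^3$, and let $0<\varepsilon<\tau/(\sqrt2\|\Pi\|)$. Because the normal is unique, the convex cone generated by $\Omega_R-\xi$ contains the open half-space $\{h:\nu\cdot h<0\}$. Moving along segments from $y_0$, we therefore find $t>0$ and $b_1,b_2\in K_R$ with
$$\Pi b_i=\xi+t(h_i-\varepsilon\nu),\qquad\|b_i-y_0\|\le\tau/3.$$
Form a triangle in $K_R$ with vertices $y_0,b_1,b_2$. It lies within distance $\tau$ of $y_0$, and $\ell\ge\ell(y_0)-\varepsilon t$ on its sides. Its image under $\Pi$ is a Euclidean triangle in which each vertex has distance at least $t/\sqrt2$ from the opposite side. The pair given by Lemma 3.2(iv) thus has $\|a-b\|\ge t/(\sqrt2\|\Pi\|)$ and satisfies (3.4).

Suppose that some $v\in D$ satisfies $\ell(v)>0>\langle v,j(y_0)\rangle$. Then Lemma 3.3 with $c=0$, together with (3.4), gives $y\in K_R$ with $\ell(y)>\ell(y_0)$. This is impossible. Since $D$ is dense, $j(y_0)$ is a nonnegative multiple of $\ell$.

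Now suppose that $\|y_0\|<R$. Every segment starting at $y_0$ initially stays in $K_R$, so $\ell\le\ell(y_0)$ on all of $K$. The preceding argument then works for every $c\in K$, and shows that $j(c-y_0)\in\mathbb R\ell$. Choosing $v_0\in D\cap\ker\Pi$, we obtain
$$c-y_0\perp v_0\qquad\forall\,c\in K.$$
By Step 1 there are $c',c''\in K$ such that $\Pi(c'-y_0)$ and $\Pi(c''-y_0)$ are linearly independent. Choose $\ell_0\in V_0$ with
$$\ell_0(c'-y_0)<0<\ell_0(c''-y_0).$$
After a small perturbation of $\ell_0$, we also have $\ell_0(v_0)\ne0$. Let $g$ be a segment from $c'$ to $c''$. The Lipschitz path $z(s)=g(s)-y_0$ avoids $0$ and satisfies $z(s)\perp v_0$, while $\ell_0(z(s))$ is affine and changes sign. After restriction, affine reparametrization and scaling, this path contradicts (P4). Hence $\|y_0\|=R$.

*Step 3. Passage to the limit $R\to\infty$.*

A convex body is the intersection of its supporting half-spaces at points with a unique normal [19, Theorem 18.8]. As $\Omega_R$ is bounded, one of these normals, say $\nu_R$, satisfies $\nu_R\cdot(d_1+d_2+d_3)\ge0$. Since the $d_i$ form a basis, compactness of the unit sphere gives $\beta>0$, independent of $R$, with
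$$\max_i\ \nu_R\cdot d_i\ge\beta.$$
By Step 2 there is $y_R\in K$ with $\|y_R\|=R$ and $j(y_R)=R\,\kappa_R\,\ell_{\nu_R}$, where $\kappa_R\ge0$.

By (2.1), for each fixed $x\in E$,
$$\|y_R-x\|=R-\kappa_R\ell_{\nu_R}(x)+o(1)\qquad(R\to\infty).$$
Thus $\|y_R-Tx_i\|\le\|y_R-x_i\|$ implies $\kappa_R\,\nu_R\cdot d_i\le o(1)$ for $i=1,2,3$. It follows that $\kappa_R\to0$.

Fix $\rho>0$, and let $w_R$ be the point of norm $\rho$ on a segment from $0$ to $y_R$. Then $j(w_R)=\rho\kappa_R\ell_{\nu_R}\to0$. Lemma 3.2(iii) gives $w\in K$ with $\|w\|=\rho$ and $j(w)=0$. $\square$

We can now prove the rigidity theorem.

**Theorem 3.6.** *Let $E$ be an infinite-dimensional separable real Banach space whose norm satisfies (P1)–(P4), as a typical equivalent norm does. Let $T:E\to E$ be nonexpansive, with $T\ne I$, and let $p\in\mathrm{Fix}(T)$. Then:*

(i) *$\mathrm{Fix}(T)$ is contained in a line;*

(ii) *if $(x_n)$ is bounded, has no convergent subsequence and satisfies $x_n-Tx_n\to0$, then $j(x_n-p)\to0$ weak$^*$.*

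*Proof.* Assume that $p=0$. Properness of a triangle is invariant under translation. So if $K$ contains a proper triangle, Lemma 3.5 shows that $T$ maps each line through any of its fixed points into itself. If $T$ also has two distinct fixed points, it fixes every point off the line joining them, and then $T=I$ by continuity. We derive this contradiction in both parts.

(i) Three noncollinear fixed points are the vertices of a proper triangle, by Lemma 3.2(ii) and the injectivity of $\pi$ on $E$. Hence they cannot exist.

(ii) Suppose that the conclusion fails. Passing to a subsequence, we may assume that $\inf_{n\ne m}\|x_n-x_m\|>0$, that $\|x_n\|$ converges, and that $j(x_n)\to f\ne0$ weak$^*$. The points $a=[x_n]$ and $b=[x_{n+1}]$ of $K$ are distinct, have equal norms, and satisfy $j(a)=j(b)=f$.

Consider a triangle with vertices $0,a,b$. Neither $a$ nor $b$ lies on the opposite side, because $\|a\|=\|b\|$. If $0$ lay on the side from $a$ to $b$, then (2.2), applied to $a$ and $-b$, would give $f=-f$. Since $f\ne0$, the triangle is proper.

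Choose $v\in E$ with $f(v)>0$. By (P2), the function $t\mapsto\|a-tv\|$ has a unique minimizer $t_0$. Its derivative at $0$ is negative, so $t_0>0$. The point $T(t_0v)$ lies in $\mathbb Rv$ by Lemma 3.5, and it is no farther from $a$ than $t_0v$ is. Hence $t_0v$ is a second fixed point, which gives the contradiction. $\square$

**Theorem 3.7.** *For a typical equivalent norm on a separable real Banach space $E$, the following holds. If $T:E\to E$ is nonexpansive and has a fixed point, then the strong limit $Pu=\lim_{t\to0^+}B_t(u)$ exists for every $u\in E$. It is the unique $q\in\mathrm{Fix}(T)$ such that*
$$\langle u-q,j(p-q)\rangle\le0\qquad\forall\,p\in\mathrm{Fix}(T),\tag{3.5}$$
*and $P$ is a nonexpansive retraction onto $\mathrm{Fix}(T)$.*

*Proof.* If $\dim E=\infty$, take a norm satisfying (P1)–(P4). If $\dim E<\infty$, we need only (P1) and (P2), whose proofs did not use the dimension.

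For $p\in\mathrm{Fix}(T)$, subtracting $p$ from (1.4) and applying $j(B_tu-p)$ gives
$$\|B_tu-p\|^2\le\langle u-p,j(B_tu-p)\rangle.\tag{3.6}$$
Let $t_n\to0$ and $x_n=B_{t_n}u$. This sequence is bounded, and $x_n-Tx_n\to0$.

We claim that it has a convergent subsequence. This is clear if $T=I$ or $\dim E<\infty$. Otherwise, if there were no such subsequence, Theorem 3.6(ii) and (3.6) would give $x_n\to p$, which is absurd.

Every cluster point $q$ is fixed by $T$, and it satisfies (3.5) by passing to the limit in (3.6). If $q$ and $q'$ satisfy (3.5) for $u$ and $u'$ respectively, adding the two inequalities gives
$$\|q-q'\|^2\le\langle u-u',j(q-q')\rangle.$$
This proves uniqueness, convergence of the whole curve, and nonexpansiveness of $P$. Clearly $Pu=u$ for $u\in\mathrm{Fix}(T)$. $\square$

The passage from Browder's curve to an explicit iteration follows a standard pattern (compare [5, 6]). We include it to show that it needs no reflexivity.

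**Theorem 3.8.** *A typical equivalent norm on a separable real Banach space $E$ is strictly convex and uniformly Gâteaux differentiable, and has the following property. Let $T_i:E\to E$ be nonexpansive with $C=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\ne\emptyset$. Let $I-F:E\to E$ have Lipschitz constant less than one, and assume (1.3). Then (1.1) has a unique solution $p^*$, and the sequence (1.2) converges strongly to $p^*$ from every $x_1\in E$.*

*Proof.* Take a norm as in the proof of Theorem 3.7. Put
$$w_i=\frac{s_{i-1}-s_i}{s_0},\qquad\theta=\sum_iw_i\alpha_i\in(0,1),\qquad U=\frac1\theta\sum_iw_i\alpha_iT_i,\qquad\tilde S=(1-\theta)I+\theta U.$$
By Lemma 2.1, $\mathrm{Fix}(\tilde S)=C$. Let $B_t$ and $P$ be associated with $\tilde S$. By (3.5), the solutions of (1.1) are exactly the fixed points of the strict contraction $P(I-F)$. Hence $p^*$ exists and is unique. With $u=p^*-F(p^*)$, we have $B_tu\to p^*$.

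Choose $\tau\in(0,1]$ such that $I-F$ is $(1-\tau)$-Lipschitz. Then $I-\lambda_kF$ is $(1-\tau\lambda_k)$-Lipschitz, so
$$\|x_{k+1}-p^*-\lambda_k(u-p^*)\|\le(1-\tau\lambda_k)\|x_k-p^*\|.$$
By induction, $\|x_k-p^*\|\le\max\{\|x_1-p^*\|,\|u-p^*\|/\tau\}$. The subgradient inequality for the squared norm also gives
$$\|x_{k+1}-p^*\|^2\le(1-\tau\lambda_k)\|x_k-p^*\|^2+2\lambda_k\langle u-p^*,j(x_{k+1}-p^*)\rangle.\tag{3.7}$$

Since $\|\tilde S_kx-\tilde Sx\|\le2(s_k/s_0)\|x-p^*\|$ and $\lambda_k\to0$, we have $x_{k+1}=\tilde Sx_k+e_k$ with $e_k\to0$. Lemma 2.3, applied with $z_k=Ux_k+e_k/\theta$, yields $x_k-\tilde Sx_k\to0$.

For fixed $t$, subtract $x_k$ from (1.4) and apply $j(B_tu-x_k)$. This gives
$$t\langle u-B_tu,j(x_k-B_tu)\rangle\le\|x_k-\tilde Sx_k\|\,\|x_k-B_tu\|.$$
The right side tends to zero as $k\to\infty$. As $t\to0$, the pairing on the left converges to $\langle u-p^*,j(x_k-p^*)\rangle$ uniformly in $k$, by (P1). Therefore
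$$\limsup_{k\to\infty}\langle u-p^*,j(x_k-p^*)\rangle\le0.$$
Lemma 2.2 and (3.7) now give $x_k\to p^*$. $\square$

## 4. Application and examples

Recall that a possibly multivalued operator $A$ on $E$ is $m$-accretive if $(I+\lambda A)^{-1}$ is a nonexpansive mapping defined on all of $E$ for every $\lambda>0$. Theorem 3.7 gives the following form of Reich's resolvent theorem [18].

**Corollary 4.1.** *For a typical equivalent norm on a separable real Banach space $E$, the following holds. If $A$ is $m$-accretive and has a zero, then for every $u\in E$ the resolvents $(I+\lambda A)^{-1}u$ converge strongly to a zero of $A$ as $\lambda\to\infty$.*

*Proof.* Let $T=(I+A)^{-1}$, so that $\mathrm{Fix}(T)=A^{-1}0$. Put $x=TB_tu$. Then $t(u-x)=B_tu-x\in Ax$. Hence $(I+t^{-1}A)^{-1}u=TB_tu\to Pu$. $\square$

The first example shows that reflexivity cannot simply be deleted from the theorem of [5].

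**Example 4.2.** Let $E=c$ be the space of convergent sequences, with unit vectors $e_n$ and $\mathbf1=(1,1,\dots)$. Define
$$T\xi=\Big(\frac n{n+1}\,\xi_n\Big)_n.$$
For $g\in E^*$ put $a(g)=g(\mathbf1)$, $b(g)=\sum_n|g(e_n)|$, and
$$\|g\|_*^2=\psi(a(g),b(g))^2+\sum_n2^{-n}g(e_n)^2,\qquad\psi(a,b)=|b|+\sqrt{a^2+b^2}.$$
This is an equivalent weak$^*$ lower semicontinuous norm on $E^*$, so it is dual to an equivalent norm $N$ on $E$.

Replacing $g$ by $T^*g$ lowers $b(g)$ by $\sum_n|g(e_n)|/(n+1)$, changes $a(g)$ by at most this amount, and increases no $|g(e_n)|$. Hence $T$ is nonexpansive for $N$.

The norm $\psi$ is strictly convex on $\mathbb R^2$ and increasing in $|b|$. Consequently, if $\|g_k\|_*=\|h_k\|_*=1$ and $\|g_k+h_k\|_*\to2$, then $g_k-h_k$ tends to zero at $\mathbf1$ and at every $e_n$, and thus weak$^*$. By Šmulyan's criterion [7, Theorem II.6.7], $N$ is uniformly Gâteaux differentiable. Therefore
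$$\|\xi\|^2=N(\xi)^2+\sum_n2^{-n}\xi_n^2$$
defines a strictly convex, uniformly Gâteaux differentiable norm for which $T$ is nonexpansive.

Take $T_i=T$ for all $i$, $F(x)=x-\mathbf1$ and $x_1=\mathbf1$. Then $C=\{0\}$, so $p^*=0$. However, the functional $\xi\mapsto\lim_n\xi_n$ takes the value $1$ at every iterate of (1.2). The iterates do not converge to $p^*$, even weakly. For related failures of mean ergodicity in all nonreflexive spaces with a basis, see [12].

The second example shows that separability cannot be dropped.

**Example 4.3.** By a theorem of Partington [16], the space $\ell_\infty/c_0$ contains an isometric copy of $\ell_\infty$ under every equivalent norm. Since $\ell_\infty$ is injective, there is a norm-one projection onto this copy. Follow this projection by the diagonal operator of Example 4.2, now acting on $\ell_\infty$. The result is a nonexpansive mapping of the whole space whose only fixed point is $0$. With the same $F$ and $x_1$, the iterates are those of Example 4.2 and do not converge to $0$. Thus the convergence assertion of Theorem 3.8 fails for every equivalent norm on $\ell_\infty/c_0$.
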